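# A SHORT PROOF OF THE CONTINUOUS TO FINITE REDUCTION FOR JOINTLY SPARSE VECTORS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A theorem of Mishali and Eldar finds the common support of a continuum of jointly $K$-sparse vectors from one finite linear system. It assumes that the measurements have finite energy and that any $2K$ columns of the sensing matrix are independent. In this paper, we prove the theorem by substituting two matrices into one trace identity. The proof exhibits the solution of the finite system and shows that each of its rows has the energy of the corresponding signal entry. Entries that vanish almost everywhere must be counted as zero, and an example shows that the theorem is false otherwise. The same argument also proves the later version for spanning sets, under a rank-dependent condition on the sensing matrix.

***Index Terms***— Continuous to finite reduction, joint sparsity, Kruskal-rank, multiple measurement vectors (MMV).

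## 1. INTRODUCTION

Sampling an analog signal below its Nyquist rate often leads to an underdetermined linear system at every frequency of an interval. For multi-band signals, the unknown vectors of these systems are sparse, and their non-zero entries occupy a common small set of locations [1],[2]. Finding this set is the only non-linear step of the reconstruction.

Compressed sensing treats the case of finitely many systems. A single $K$-sparse vector is determined by its measurements when any $2K$ columns of the sensing matrix are independent [3]. For several jointly sparse vectors, known as the multiple measurement vectors (MMV) model, this requirement weakens as the rank of the data grows [4].

Mishali and Eldar [5, Theorem 2] reduce a continuum of systems to one MMV system, whose data is a factor of the correlation matrix of the measurements. The theorem is stated in [5] without proof. The proof in [2] compares two factorizations of the correlation matrix through a unitary matrix. A second proof [6] selects a basis among the measurement vectors and passes through an intermediate MMV system. Heckel and Bölcskei [7] later gave a unified and simplified treatment of such reductions, based on expanding the measurement functions in a basis.

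Here we show that none of these constructions is needed. The observation is that a single matrix takes every measurement vector to its sparse source, and that applying this matrix to the finite data solves the finite system. One identity verifies both that the result is a solution and that it has the right support. No result from the literature is invoked in the proof.

Section 2 sets up the model and settles a point about sets of measure zero. The theorem is proved in Section 3, where the argument is also compared with earlier ones. Section 4 applies it to the more general statement of [6].

## 2. JOINT SPARSITY MODEL

### 2.1. Problem formulation

Let $\mathbf A$ be a real or complex $m\times n$ matrix with columns $\mathbf a_1,\dots,\mathbf a_n$. Let $\bar{\mathbf x}(\Lambda)=\{\bar{\mathbf x}(\lambda)\}_{\lambda\in\Lambda}$ be a solution set of

$$\mathbf y(\lambda)=\mathbf A\mathbf x(\lambda),\quad \lambda\in\Lambda. \tag{1}$$

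Its support is

$$S=\{i \mid \bar{\mathbf x}_i(\lambda)\neq0 \text{ for some }\lambda\in\Lambda\},$$

and it is called $K$-sparse when $|S|\le K$.

For a matrix $\mathbf U$, we write $\mathbf U^i$ for its $i$th row, $\|\mathbf U\|$ for its Frobenius norm, and $I(\mathbf U)$ for the set of indices of its non-zero rows. The matrix is $K$-sparse when $|I(\mathbf U)|\le K$. The columns of $\mathbf A$ indexed by a set $T$ form the matrix $\mathbf A_T$, and $\mathbf e_i$ is the $i$th standard basis vector of length $n$.

**Definition 1** *The Kruskal-rank $\sigma(\mathbf A)$ is the largest $q\le n$ for which any $q$ columns of $\mathbf A$ are linearly independent.*

Let $d\lambda$ be any measure on $\Lambda$, for instance Lebesgue or counting measure. As in [5], the entries of $\mathbf y(\lambda)\mathbf y^H(\lambda)$ are assumed integrable. Their integral is a positive semi-definite matrix, so it has a factorization

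$$\mathbf Q=\int_\Lambda \mathbf y(\lambda)\mathbf y^H(\lambda)\,d\lambda=\mathbf V\mathbf V^H. \tag{2}$$

The finite system associated with (1) is

$$\mathbf V=\mathbf A\mathbf U. \tag{3}$$

In [5], $\mathbf V$ consists of $\operatorname{rank}(\mathbf Q)$ orthogonal columns. We allow any factor.

### 2.2. Sets of measure zero

Theorem 2 of [5] asserts that if $|S|\le K$ and $\sigma(\mathbf A)\ge2K$, then (3) has a unique sparsest solution, with the same support as $\bar{\mathbf x}(\Lambda)$. Since an integral ignores sets of measure zero, this support has to be understood as the essential support

$$S_e=\{i\mid \bar{\mathbf x}_i(\lambda)\text{ does not vanish almost everywhere}\}\subseteq S.$$

To see why, let $\mathbf A$ be the $4\times4$ identity matrix followed by a column of ones, so that $\sigma(\mathbf A)=4$. Take $K=2$ and $\Lambda=[0,1]$ with Lebesgue measure. Set $\bar{\mathbf x}(0)=\mathbf e_2$, and $\bar{\mathbf x}(\lambda)=\mathbf e_1$ for $\lambda>0$. Then $\mathbf V=\mathbf a_1$ satisfies (2), and the sparsest solution of (3) is $\mathbf e_1$. Its support is $S_e=\{1\}$, whereas $S=\{1,2\}$.

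The two supports agree for counting measure. They also agree for Lebesgue measure on $[a,b)$ when $\bar{\mathbf x}$ is continuous from the right. A regularity assumption of a similar kind is made in [8, Section IV]. The theorem below needs none.

## 3. CONTINUOUS TO FINITE REDUCTION

### 3.1. The theorem and its proof

We prove the theorem of [5] with an added conclusion, which gives the norm of every row of the solution.

**Theorem 1** *Let $\bar{\mathbf x}(\Lambda)$ be a $K$-sparse solution set of (1) with $\mathbf y\mathbf y^H$ integrable, let $\sigma(\mathbf A)\ge 2K$, and let $\mathbf V$ be any matrix satisfying (2). Then (3) has exactly one $K$-sparse solution $\bar{\mathbf U}$, which is therefore its unique sparsest solution. Moreover,*

$$\|\bar{\mathbf U}^i\|^2=\int_\Lambda|\bar{\mathbf x}_i(\lambda)|^2\,d\lambda,\quad 1\le i\le n, \tag{4}$$

*so that $I(\bar{\mathbf U})=S_e$.*

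*Proof.* Let $\mathbf M$ be any matrix with $m$ columns. Multiplying (2) by $\mathbf M$ on the left and by $\mathbf M^H$ on the right, and taking traces, gives

$$\|\mathbf M\mathbf V\|^2=\int_\Lambda\|\mathbf M\mathbf y(\lambda)\|^2\,d\lambda. \tag{5}$$

The columns $\mathbf a_i$, $i\in S$, are independent, so some $n\times m$ matrix $\mathbf B$ satisfies $\mathbf B\mathbf a_i=\mathbf e_i$ for all $i\in S$. Hence $\mathbf B\mathbf y(\lambda)=\bar{\mathbf x}(\lambda)$ for every $\lambda$. Set $\bar{\mathbf U}=\mathbf B\mathbf V$.

1. Take $\mathbf M=\mathbf I-\mathbf A\mathbf B$. Then $\mathbf M\mathbf y=\mathbf y-\mathbf A\bar{\mathbf x}=\mathbf 0$, so (5) gives $\mathbf V=\mathbf A\bar{\mathbf U}$.
2. Take $\mathbf M=\mathbf B^i$, the $i$th row of $\mathbf B$. Then (5) is (4), so $I(\bar{\mathbf U})=S_e$ and $\bar{\mathbf U}$ is $K$-sparse.

If $\mathbf U$ is any $K$-sparse solution of (3), then $\mathbf A(\mathbf U-\bar{\mathbf U})=\mathbf 0$ and $\mathbf U-\bar{\mathbf U}$ has at most $2K$ non-zero rows. The corresponding columns of $\mathbf A$ are independent, so $\mathbf U=\bar{\mathbf U}$. ∎

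The integrand in (5) is a linear combination of the entries of $\mathbf y\mathbf y^H$. Thus all the integrals above exist, including those in (4), with no separate assumption on $\bar{\mathbf x}$.

Theorem 1 covers both readings of the statement in [5]. If supports are taken up to sets of measure zero, the hypothesis is $|S_e|\le K$. Deleting a null set from $\Lambda$ then makes $S=S_e$ without changing $\mathbf Q$, and the theorem applies. If supports are taken pointwise, the theorem shows that $I(\bar{\mathbf U})=S$ holds exactly when $S=S_e$. The pointwise statement is therefore proved in every case in which it is true.

### 3.2. Relation to earlier proofs

The closest argument is that of [2, Propositions 2 and 3]. It introduces the signal correlation $\mathbf Z=\int\bar{\mathbf x}\bar{\mathbf x}^H d\lambda$, reads the support from its diagonal, and factors it as $\mathbf Z=\mathbf P\mathbf P^H$. A rank lemma shows that $\mathbf A\mathbf P$ and $\mathbf V$ have the same number of columns. The unitary equivalence of two factors of $\mathbf Q$ then gives $\mathbf V=\mathbf A\mathbf P\mathbf R$, and the support is carried from $\mathbf Z$ to $\mathbf P$ to $\mathbf P\mathbf R$. Our proof has no second factorization, no rank computation and no unitary equivalence theorem. The relation $\mathbf Z=\bar{\mathbf U}\bar{\mathbf U}^H$ of [2] still follows, because both sides equal $\mathbf B\mathbf Q\mathbf B^H$.

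The proof in [6, Theorem 2 and Proposition 2] chooses a basis among the vectors $\mathbf y(\lambda)$ and uses the same rank lemma to show that their sources have the full support. It then changes basis to reach $\mathbf V$ and checks that no row is lost. A separate proposition identifies the column span of $\mathbf V$. The approach of [7, Section 5.1] works with a basis of the function space spanned by the entries of $\mathbf y$, and with the resulting coefficient matrices. Our proof constructs no such basis and does not need to identify the span of $\mathbf V$.

The individual ingredients are known. Inverting $\mathbf A$ on the support is the reconstruction step of [2],[5],[6], where it serves to recover the signal once the support has been found. Identity (5) is standard; with $\mathbf M$ a projection, it underlies the least-squares criteria of array processing and of spectrum-blind sampling [1]. The last paragraph of the proof is the usual uniqueness argument [3]. What we add is to apply the reconstruction matrix to $\mathbf V$ itself, so that existence and support become two instances of (5).

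## 4. APPLICATION: SPANNING SETS AND THE RANK BOUND

In [6, Theorem 2], the columns of $\mathbf V$ may be any vectors whose span equals that of $\mathbf y(\Lambda)$, and the condition on $\sigma(\mathbf A)$ is relaxed to the rank-dependent bound of [4]. The same two substitutions prove this version, which is case (b) below. Only the uniqueness step needs a new ingredient, a dimension count of the kind used in array processing [9].

**Proposition 1** *Let $\bar{\mathbf x}(\Lambda)$ be a $K$-sparse solution set of (1). Let $\mathbf V$ be a matrix of rank $r$ such that either*

*(a) $\mathbf y\mathbf y^H$ is integrable and $\mathbf V$ satisfies (2), or*

*(b) the column span of $\mathbf V$ equals the span of $\mathbf y(\Lambda)$, where $\Lambda$ is an arbitrary set.*

*If $\sigma(\mathbf A)\ge 2K-r+1$, then (3) has exactly one $K$-sparse solution. Its support is $S_e$ in case (a) and $S$ in case (b).*

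*Proof.* For every matrix $\mathbf M$ with $m$ columns,

$$\mathbf M\mathbf V=\mathbf 0\iff \mathbf M\mathbf y(\lambda)=\mathbf 0, \tag{6}$$

where the right side is required for almost every $\lambda$ in case (a), and for every $\lambda$ in case (b). In case (a) this follows from (5). In case (b) both sides say that $\mathbf M$ vanishes on the same subspace.

Let $\mathbf M$ be the orthogonal projection onto the orthogonal complement of the range of $\mathbf A_S$. By (6), the range of $\mathbf V$ lies in that of $\mathbf A_S$. Thus $r\le K$ and $\sigma(\mathbf A)>K$, so the matrix $\mathbf B$ from the proof of Theorem 1 exists. Set $\bar{\mathbf U}=\mathbf B\mathbf V$. With $\mathbf M=\mathbf I-\mathbf A\mathbf B$, (6) shows that $\bar{\mathbf U}$ solves (3). With $\mathbf M=\mathbf B^i$, it gives the stated support.

Now let $\mathbf U$ be any $K$-sparse solution, and put $T=I(\mathbf U)$. The ranges of $\mathbf A_S$ and $\mathbf A_T$ have dimension at most $K$, and both contain the range of $\mathbf V$. Therefore

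$$\operatorname{rank}(\mathbf A_{S\cup T})\le 2K-r<\sigma(\mathbf A).$$

It follows that $\mathbf A_{S\cup T}$ has fewer than $\sigma(\mathbf A)$ columns, so its columns are independent. Since $\mathbf A(\mathbf U-\bar{\mathbf U})=\mathbf 0$ and $I(\mathbf U-\bar{\mathbf U})\subseteq S\cup T$, we get $\mathbf U=\bar{\mathbf U}$. ∎

## 5. CONCLUSIONS

For jointly $K$-sparse vectors with finite-energy measurements and $\sigma(\mathbf A)\ge2K$, the matrix that reconstructs the signal also produces the sparsest solution of the finite system. One trace identity verifies this solution and equates its squared row norms with the energies of the signal entries. This proves the reduction of Mishali and Eldar and identifies the recovered set as the essential support. With an added dimension count, the argument extends to spanning sets and to the rank-dependent bound.

## 6. REFERENCES

Statement and section numbers for [2] and [6]–[8] refer to the arXiv versions.

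[1] P. Feng and Y. Bresler, "Spectrum-blind minimum-rate sampling and reconstruction of multiband signals," in *Proc. IEEE ICASSP,* 1996.

[2] M. Mishali and Y. C. Eldar, "Blind multi-band signal reconstruction: Compressed sensing for analog signals," *IEEE Trans. Signal Process.,* vol. 57, no. 3, 2009. arXiv:0709.1563.

[3] D. L. Donoho and M. Elad, "Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell_1$ minimization," *Proc. Natl. Acad. Sci.,* vol. 100, pp. 2197–2202, 2003.

[4] J. Chen and X. Huo, "Theoretical results on sparse representations of multiple-measurement vectors," *IEEE Trans. Signal Process.,* vol. 54, pp. 4634–4643, 2006.

[5] M. Mishali and Y. C. Eldar, "The continuous joint sparsity prior for sparse representations: Theory and applications," in *Proc. IEEE CAMSAP,* 2007.

[6] M. Mishali and Y. C. Eldar, "Reduce and boost: Recovering arbitrary sets of jointly sparse vectors," *IEEE Trans. Signal Process.,* vol. 56, no. 10, 2008. arXiv:0802.1311.

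[7] R. Heckel and H. Bölcskei, "Identification of sparse linear operators," *IEEE Trans. Inform. Theory,* vol. 59, no. 12, 2013. arXiv:1209.5187.

[8] Y. C. Eldar, "Compressed sensing of analog signals in shift-invariant spaces," *IEEE Trans. Signal Process.,* vol. 57, no. 8, 2009. arXiv:0806.3332.

[9] M. Wax and I. Ziskind, "On unique localization of multiple sources by passive sensor arrays," *IEEE Trans. Acoust., Speech, Signal Process.,* vol. 37, no. 7, 1989.
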